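\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\S{\mathbb S}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator*{\Argmin}{argmin}
\newcommand{\CAT}{\textup{CAT}}
\newcommand{\wto}{\rightharpoonup}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\title[The proximal point algorithm in Hilbert spheres]
{Strong convergence of the proximal point algorithm in Hilbert spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The proximal point algorithm of Kimura and Kohsaka is $\Delta$-convergent
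in admissible convex subsets of a Hilbert sphere. We ask when it converges
strongly. We show that if the iterates stay at asymptotic distance $r>0$
from their $\Delta$-limit, then the objective function is flat there to
order $\pi^2/(\pi^2-4r^2)$ in every direction of its domain. Strong
convergence is therefore forced by linear growth in a single direction,
and also by an active constraint on a continuous convex function. In the
latter case the minimizer is unique and is approached at the universal
rate $(\log\sum_{k\leq n}\lambda_k)^{-1/2}$. These conclusions fail in
Hilbert spaces. Examples show that the exponent and the rate are optimal
for every divergent series of step sizes.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

We prove three theorems on the proximal point algorithm in Hilbert
spheres. The first two show that the curvature of the sphere often turns
$\Delta$-convergence into strong convergence, and the third shows that
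they are sharp. We set
\begin{align*}
 a(r)=\frac{\pi^2}{\pi^2-4r^2}\qquad (0<r<\pi/2).
\end{align*}

\begin{theorem}\label{thm:flat}
 Let $X$ be a nonempty closed convex admissible subset of a Hilbert sphere
 $(S_H,d)$, $f\colon X\to(-\infty,\infty]$ a proper lower semicontinuous
 convex function having a minimizer, and $\{\lambda_n\}$ a sequence of
 positive numbers with $\sigma_n:=\sum_{k=1}^n\lambda_k\to\infty$.
 Let $x_1\in X$ and
 \begin{align}\label{eq:ppa}
  x_{n+1}=\Argmin_{y\in X}
  \Bigl\{f(y)+\frac{1}{\lambda_n}\tan d(y,x_n)\sin d(y,x_n)\Bigr\}
  \qquad(n\in\N).
 \end{align}
 Denote by $p$ the $\Delta$-limit of $\{x_n\}$ and put
 $r=\lim_n d(x_n,p)$. If $r>0$, then
 \begin{align*}
  f\bigl(\theta z\oplus(1-\theta)p\bigr)-f(p)
  \leq\Bigl(\frac{\pi^2\theta}{4}\Bigr)^{a(r)}\bigl(f(z)-f(p)\bigr)
 \end{align*}
 for all $\theta\in[0,1]$ and $z\in X$ with $f(z)<\infty$. In particular,
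 $\{x_n\}$ converges strongly if the derivative of $f$ at $p$ in the
 direction of at least one such $z$ is positive.
\end{theorem}

\begin{theorem}\label{thm:active}
 In the setting of Theorem~\ref{thm:flat}, suppose that $f=g+h$ on $X$,
 where $g$ is a continuous convex real function on an open convex set
 $U\subset S_H$ containing $X$, $h$ is a proper lower semicontinuous convex
 function on $X$, and $g(p)>\inf g(U)$. Then we have the following.
 \begin{enumerate}
  \item[(i)] $\{x_n\}$ converges strongly to $p$;
  \item[(ii)] if $h=0$, then $p$ is the only minimizer of $f$ and
  \begin{align*}
   \limsup_{n\to\infty}d(x_{n+1},p)^2\log\sigma_n\leq\pi^2\log\frac{L}{s},
  \end{align*}
  where $L$ is any Lipschitz constant of $g$ near $p$ and
  \begin{align}\label{eq:slope}
   s=\sup_{q\in U\setminus\{p\}}\frac{g(p)-g(q)}{d(p,q)}\in(0,L].
  \end{align}
 \end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
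 Let $\{\lambda_n\}$ be any sequence of positive numbers with
 $\sigma_n\to\infty$.
 \begin{enumerate}
  \item[(i)] For each $r\in(0,\pi/2)$ and $b>a(r)$, there are $X$, $f$, and
  $x_1$ as in Theorem~\ref{thm:flat} such that $\lim_n d(x_n,p)=r$ and
  \begin{align*}
   f\bigl(\theta z\oplus(1-\theta)p\bigr)-f(p)\geq c\,\theta^{b}
   \qquad(0\leq\theta\leq1)
  \end{align*}
  for some $z\in X$ and $c>0$. Moreover, $f$ is the restriction of a
  Lipschitz convex function on an open ball containing $X$.
  \item[(ii)] For each sequence $\{\varepsilon_n\}$ of positive numbers
  tending to $0$, there is an instance of Theorem~\ref{thm:active}(ii) in
  the two dimensional sphere such that
  $d(x_{n+1},p)\sqrt{\log\sigma_n}\geq\varepsilon_n$ for infinitely many $n$.
 \end{enumerate}
\end{theorem}

Here $S_H$ is the unit sphere of a real Hilbert space $H$, the metric is
$d(x,y)=\arccos\ip{x}{y}$, and a set is admissible if all distances in it
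are less than $\pi/2$. Strong convergence means convergence in $d$, or
equivalently in norm. When $h=0$, the hypothesis of
Theorem~\ref{thm:active} reads $\inf g(X)>\inf g(U)$; that is, the
constraint $x\in X$ is active. No smoothness, strict convexity, or
compactness is assumed.

In Hilbert spaces the algorithm, with the squared norm as its penalty, goes
back to Martinet~\cite{Martinet} and Rockafellar~\cite{Rockafellar}. In
1978, Brezis and Lions~\cite{BL} proved its weak convergence to a
minimizer, if there is one, under the condition $\sigma_n\to\infty$. In
1991, G\"uler~\cite{Guler} used an example of Baillon~\cite{Baillon} to show
that strong convergence can fail. Further counterexamples come from the work
of Hundal~\cite{Hundal} and, recently, of Bauschke and Tung~\cite{BT1,BT2}.

In 2013, Ba\v{c}\'ak~\cite{Bacak} carried the weak convergence theorem over
to complete $\CAT(0)$ spaces. For positive upper curvature bounds, Ohta and
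P\'alfia~\cite{OP} worked with the squared distance, while Kimura and
Kohsaka~\cite{KK16} introduced the penalty in~\eqref{eq:ppa}. The
$\Delta$-convergence of~\eqref{eq:ppa} in admissible complete $\CAT(1)$
spaces was obtained independently by Kimura and Kohsaka~\cite{KK17} and by
Esp\'inola and Nicolae~\cite{EN}. Hilbert spheres are singled out
in~\cite[Corollary~5.3]{KK17}, which is our starting point. The strong
convergence results known to us in this area assume compactness~\cite{EN},
assume uniform convexity or a regularity condition~\cite{Bacak,LL}, or modify
the algorithm~\cite{KK19}.

Theorems~\ref{thm:flat} and~\ref{thm:active} have no counterparts in flat
space. Let $\varphi$ be G\"uler's function on $\ell^2$. The classical
algorithm for $\abs{t}+\varphi(y)$ on $\R\times\ell^2$ fails to converge
strongly from a suitable initial point, although this function grows
linearly in the $t$ direction. The same happens for $g(t,y)=t$ and
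$h(t,y)=\varphi(y)$ under the active constraint $t\geq0$. Under this
constraint $g$ itself has many minimizers.

What distinguishes the sphere is the following fact. A convex function that
is at most $0$ on a segment of length $2r$ can grow at most like $t^{a(r)}$
at height $t$ above the midpoint. The number $a(r)$ is the conjugate exponent
of the first Dirichlet eigenvalue $(\pi/2r)^2$ of that segment. Restrictions
on the sublevel sets of convex functions on spheres were studied by Alexander
and Bishop~\cite{AB}, and quotients resembling our comparison functions occur
in the work of Kendall~\cite{Kendall}. We have not found this growth estimate,
or its consequences above, in the literature.

Section~\ref{sec:pre} collects notation and known facts.
Section~\ref{sec:fund} contains the growth estimate and two consequences: a
Kadec--Klee type property and an error bound.
Theorems~\ref{thm:flat} and~\ref{thm:active} are proved in
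Section~\ref{sec:PPA}, and Theorem~\ref{thm:sharp} in
Section~\ref{sec:ex}. Section~\ref{sec:cor} records two corollaries.

\section{Preliminaries}\label{sec:pre}

We write $\wto$ for weak convergence in $H$, $\nu(w)=w/\norm{w}$ for
$w\neq0$, and $\S^2$ for the unit sphere of $\R^3$. If $x,y\in S_H$ and
$D=d(x,y)<\pi$, the segment $[x,y]$ consists of the points
\begin{align}\label{eq:geod}
 \theta x\oplus(1-\theta)y
 =\frac{\sin\theta D}{\sin D}\,x+\frac{\sin(1-\theta)D}{\sin D}\,y
 \qquad(0\leq\theta\leq1),
\end{align}
with the limiting coefficients when $D=0$. Its midpoint is $\nu(x+y)$.
A unit speed geodesic $c$ satisfies $c''=-c$ in $H$.

A subset of $S_H$ is convex if it has no antipodal pair and contains the
segment between any two of its points. A function on such a set is convex if
it is convex along each segment with respect to arc length. Balls of radius
less than $\pi/2$ are convex, and $d(\cdot,q)$ is convex on the open
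hemisphere centered at $q$. A sequence in $X$ is $\Delta$-convergent to
$p\in X$ if, for each subsequence $\{x_{n_i}\}$, the point $p$ is the unique
minimizer of $\limsup_i d(\cdot,x_{n_i})$ on $X$.

Put $\psi(t)=\tan t\sin t=\sec t-\cos t$ for $0\leq t<\pi/2$. Then
$\psi'(0)=0$, $\psi''\geq\psi''(0)=2$, and $\psi'$ is an increasing bijection
onto $[0,\infty)$.

We use the following theorem of Kimura and Kohsaka.

\begin{theorem}[{\cite[Corollaries~3.2 and~5.3]{KK17}}]\label{thm:KK}
 Let $X$, $f$, $\{\lambda_n\}$, and $x_1$ be as in Theorem~\ref{thm:flat}.
 Then~\eqref{eq:ppa} defines a unique sequence $\{x_n\}$, which is
 $\Delta$-convergent to a minimizer $p$ of $f$. The sequence $\{d(x_n,p)\}$
 is nonincreasing, and there is $C>0$ such that
 $f(x_{n+1})-f(p)\leq C/\sigma_n$ for all $n\in\N$.
\end{theorem}

In particular, $r=\lim_nd(x_n,p)$ exists and is less than $\pi/2$. The next
two lemmas are standard.

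\begin{lemma}\label{lem:wlsc}
 Let $Y\subset S_H$ be closed and convex, and let
 $g\colon Y\to(-\infty,\infty]$ be lower semicontinuous and convex. If
 $y_n\in Y$ and $y_n\wto w\neq0$, then $\nu(w)\in Y$ and
 $g(\nu(w))\leq\liminf_ng(y_n)$.
\end{lemma}

\begin{proof}
 The cone spanned by a nonempty closed convex subset of $S_H$ is closed and
 convex in $H$, and hence weakly closed. Apply this to $Y$ and to the
 sublevel sets of $g$.
\end{proof}

\begin{lemma}\label{lem:weak}
 In the setting of Theorem~\ref{thm:KK}, we have $x_n\wto(\cos r)p$.
\end{lemma}

\begin{proof}
 Suppose that $x_{n_i}\wto w$. Then $\ip{w}{p}=\cos r>0$, so $\nu(w)\in X$
 by Lemma~\ref{lem:wlsc}. The function
 $y\mapsto\lim_id(y,x_{n_i})=\arccos\ip{y}{w}$ is minimized only at $\nu(w)$.
 Thus $\nu(w)=p$ and $w=(\cos r)p$.
\end{proof}

Let $g$ be a continuous convex real function on an open convex set $U$. It is
locally bounded, so the usual argument of prolonging segments shows that it is
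locally Lipschitz. For $m\in U$ and $0\neq\xi\perp m$, put
$\exp_m\xi=(\cos\norm{\xi})m+(\sin\norm{\xi})\nu(\xi)$, with $\exp_m0=m$, and
\begin{align*}
 g'(m;\xi)=\lim_{t\downarrow0}\frac{g(\exp_mt\xi)-g(m)}{t}.
\end{align*}
The quotient is nondecreasing in $t$ as long as the geodesic stays in $U$.
The function $g'(m;\cdot)$ is sublinear, because $g$ is locally Lipschitz and
the midpoint of $\exp_mt\xi$ and $\exp_mt\tilde\xi$ is within $O(t^2)$ of
$\exp_m(t(\xi+\tilde\xi)/2)$.

\section{Fundamental properties of convex functions in Hilbert spheres}
\label{sec:fund}

We use longitude and latitude on $\S^2$:
\begin{align*}
 P(\varphi,t)=(\cos t\cos\varphi,\ \cos t\sin\varphi,\ \sin t).
\end{align*}
For $r,T\in(0,\pi/2)$, let $\Theta(r,T)$ be the solid triangle with base
$[P(-r,0),P(r,0)]$ and apex $P(0,T)$. It consists of the points
$P(\varphi,t)$ with $\abs{\varphi}\leq r$, $0\leq t<\pi/2$, and
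\begin{align}\label{eq:triangle}
 \tan t\leq\tan T\cdot\frac{\sin(r-\abs{\varphi})}{\sin r}.
\end{align}
All our positive results rest on the following two dimensional estimate.

\begin{lemma}\label{lem:key}
 Let $M\geq0$ and let $F$ be a real function on $\Theta=\Theta(r,T)$ such that
 \begin{enumerate}
  \item[(a)] $F(\nu(w+\tilde w))\leq(F(w)+F(\tilde w))/2$ for all
  $w,\tilde w\in\Theta$;
  \item[(b)] $F$ is convex on each segment from the apex to the base;
  \item[(c)] $F\leq0$ on the base and $F(P(0,T))\leq M$.
 \end{enumerate}
 Then, for all $t\in(0,T]$,
 \begin{align*}
  F(P(0,t))\leq M\,\frac{\sin t}{\sin T}
  \Bigl(\frac{\pi\sin t}{2\sin T}\Bigr)^{a(r)-1}.
 \end{align*}
\end{lemma}

\begin{proof}
 Each $w\in\Theta$ can be written as $\theta P(0,T)\oplus(1-\theta)\tilde w$
 with $\tilde w$ on the base. By~\eqref{eq:geod} and the concavity of the
 sine function, $w_3\geq\theta\sin T$. Hence (b) and (c) give
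 \begin{align}\label{eq:linear}
  F(w)\leq\frac{Mw_3}{\sin T}\qquad(w\in\Theta).
 \end{align}
 We may therefore assume that $M>0$.

 We first construct a comparison function. Put $k=\pi/(2r)$, so that
 $a(r)-1=1/(k^2-1)$, and fix $\beta\in(0,a(r)-1)$. On the open set
 $\Omega=\{P(\varphi,t):\abs{\varphi}<r,\ 0<t<\pi/2\}$, define the smooth
 positive functions
 \begin{align*}
  \eta=\sin t,\quad u=\cos t\cos k\varphi,\quad\omega=\frac{\eta}{u},\quad
  B=\eta\,W(\omega)^\beta,
 \end{align*}
 where $W(\omega)=\omega/\sqrt{1+\omega^2}$. Let primes denote derivatives
 along a unit speed geodesic, and put $\varrho=\cos t$. The equation $c''=-c$
 says that
 \begin{align*}
  \eta''=-\eta,\qquad\varrho''-\varrho\varphi'^2=-\varrho,\qquad
  2\varrho'\varphi'+\varrho\varphi''=0.
 \end{align*}
 It follows that $u''=-u-(k^2-1)\varphi'^2u$.

 Since $\partial\omega/\partial t>0$, the level sets of $\omega$ are smooth
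 curves. Given a point of $\Omega$, take the geodesic tangent to the level
 curve through it. At that point $\omega'=0$, and differentiating
 $\eta=u\omega$ twice yields $\omega''=(k^2-1)\varphi'^2\omega$. The
 logarithmic derivative of $W$ is $1/(\omega(1+\omega^2))$, and
 $\varphi'^2\leq1+\tan^2t\leq1+\omega^2$. Thus, at that point,
 \begin{align}\label{eq:concave}
  B''=B\Bigl(-1+\frac{\beta(k^2-1)\varphi'^2}{1+\omega^2}\Bigr)
  \leq-\bigl(1-\beta(k^2-1)\bigr)B<0.
 \end{align}

 Put $\omega_0=(2/\pi)\tan T$ and $A=M/(W(\omega_0)^\beta\sin T)$. We claim
 that $F\leq AB$ on $\Theta\cap\Omega$. By~\eqref{eq:linear}, this holds
 wherever $\omega\geq\omega_0$. Moreover, for $\abs{\varphi}<r$ we have
 \begin{align*}
  \cos k\varphi=\sin k(r-\abs{\varphi})
  <\frac{\pi}{2}\cdot\frac{r-\abs{\varphi}}{r}
  \leq\frac{\pi}{2}\cdot\frac{\sin(r-\abs{\varphi})}{\sin r}.
 \end{align*}
 Hence every point of $\Omega$ with $\omega\leq\omega_0$
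 satisfies~\eqref{eq:triangle} strictly and is interior to $\Theta$.

 Suppose that $\mu=\sup_{\Theta\cap\Omega}(F-AB)$ is positive. It is finite
 by~\eqref{eq:linear}. Every point at which $F-AB\geq\mu/2$ belongs to
 \begin{align*}
  Q=\Bigl\{w\in\Omega:\omega(w)\leq\omega_0,\
  \frac{Mw_3}{\sin T}\geq\frac{\mu}{2}\Bigr\}.
 \end{align*}
 On $Q$, the latitude is bounded away from $0$ and $\pi/2$, and
 $\cos k\varphi\geq(\tan t)/\omega_0$ is bounded away from $0$. So $Q$ is a
 compact subset of $\Omega$ lying in the interior of $\Theta$.
 By~\eqref{eq:concave} and compactness, there is $\varepsilon>0$ such that
 each $w\in Q$ is the midpoint of two points $w^\pm\in\Theta\cap\Omega$ with
 $(B(w^+)+B(w^-))/2\leq B(w)-\varepsilon$. Then (a) gives
 $F-AB\leq\mu-A\varepsilon$ on $Q$. This contradicts the definition of $\mu$
 and proves the claim.

 Finally, $B(P(0,t))=\sin^{1+\beta}t$ and $W(\omega_0)\geq(2/\pi)\sin T$.
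 Letting $\beta\uparrow a(r)-1$ completes the proof.
\end{proof}

Our first application is a Kadec--Klee type property. The idea is that weak
lower semicontinuity allows us to reflect a limiting function, so that a
segment of length $r$ acts as one of length $2r$.

\begin{theorem}\label{thm:kadec}
 Let $Y\subset S_H$ be closed and convex, $g\colon Y\to(-\infty,\infty]$ a
 lower semicontinuous convex function, and $p\in Y$ a point with
 $g(p)<\infty$. Suppose that $r\in(0,\pi/2)$ and that $\{x_n\}$ is a sequence
 in $Y$ with
 \begin{align*}
  x_n\wto(\cos r)p\quad\textrm{and}\quad\limsup_{n\to\infty}g(x_n)\leq g(p).
 \end{align*}
 If $z\in Y$, $d(p,z)<\pi/2$, $g(z)<\infty$, and $\theta\in[0,1]$, then
 \begin{align*}
  g\bigl(\theta z\oplus(1-\theta)p\bigr)-g(p)
  \leq\Bigl(\frac{\pi^2\theta}{4}\Bigr)^{a(r)}\max\{g(z)-g(p),0\}.
 \end{align*}
\end{theorem}

\begin{proof}
 We may assume that $g(p)=0$, $\theta>0$, and $T=d(p,z)>0$. Write
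 $z=(\cos T)p+(\sin T)v$ with a unit vector $v\perp p$, and put
 $e_n=(x_n-(\cos r)p)/\sin r$. Then $e_n\wto0$ and $\norm{e_n}\to1$. Hence
 the linear mappings
 \begin{align*}
  I_n\colon\R^3\to H,\qquad I_nw=w_1p+w_2e_n+w_3v,
 \end{align*}
 satisfy $\ip{I_nw}{I_n\tilde w}\to\ip{w}{\tilde w}$ for all $w,\tilde w$.
 The vertices $P(0,0)$, $P(r,0)$, and $P(0,T)$ of the half triangle
 $\Theta^+=\{w\in\Theta(r,T):w_2\geq0\}$ are sent by $I_n$ to $p$, $x_n$,
 and $z$. For $w\in\Theta^+$, define
 \begin{align*}
  \Phi(w)=\inf\Bigl\{\limsup_{n\to\infty}g(y_n):
  y_n\in Y,\ \norm{y_n-I_nw}\to0\Bigr\},
 \end{align*}
 where $\inf\emptyset=\infty$.

 Every sequence in this definition converges weakly to $w_1p+w_3v$, and
 $w_1>0$. So Lemma~\ref{lem:wlsc} gives
 $\Phi(w)\geq g(\nu(w_1p+w_3v))>-\infty$. When $w_2=0$, a constant sequence
 gives equality. Consequently,
 \begin{align}\label{eq:axis}
  \Phi(P(0,t))=g\bigl((\cos t)p+(\sin t)v\bigr)
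  \quad\textrm{and}\quad
  \Phi(w)\geq\Phi\bigl(\nu(w_1,0,w_3)\bigr)
 \end{align}
 for all $t\in[0,T]$ and $w\in\Theta^+$.

 If $\{y_n\}$ and $\{\tilde y_n\}$ are eligible sequences for $w$ and
 $\tilde w$, then $d(y_n,\tilde y_n)\to d(w,\tilde w)$.
 By~\eqref{eq:geod}, the sequence $\{\alpha y_n\oplus(1-\alpha)\tilde y_n\}$
 is then eligible for $\alpha w\oplus(1-\alpha)\tilde w$. Thus $\Phi$ is
 convex. Its values at the three vertices are at most $0$, $0$, and $g(z)$,
 so it is real valued. By the inequality in~\eqref{eq:axis}, the restriction
 of $\Phi$ to the segment from $\nu(w_1,0,w_3)$ to $w$ is smallest at the
 initial point. Being convex, this restriction is nondecreasing.

 Now put $F(w)=\Phi(w_1,\abs{w_2},w_3)$ for $w\in\Theta(r,T)$. The
 monotonicity just proved yields
 \begin{align*}
  F(\nu(w+\tilde w))
  &=\Phi\bigl(\nu(w_1+\tilde w_1,\abs{w_2+\tilde w_2},w_3+\tilde w_3)\bigr)\\
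  &\leq\Phi\bigl(\nu(w_1+\tilde w_1,\abs{w_2}+\abs{\tilde w_2},
  w_3+\tilde w_3)\bigr)
  \leq\frac{F(w)+F(\tilde w)}{2}.
 \end{align*}
 Each segment from the apex to the base lies in one half of the triangle, so
 $F$ is convex on it. Also $F\leq0$ on the base. We can therefore apply
 Lemma~\ref{lem:key} with $M=\max\{g(z),0\}$ and $t=\theta T$. Since
 $\sin\theta T/\sin T\leq\pi\theta/2$, the assertion follows
 from~\eqref{eq:axis}.
\end{proof}

Our second application is an error bound that holds under every active
constraint.

\begin{theorem}\label{thm:error}
 Let $g$ be a continuous convex real function on an open convex set
 $U\subset S_H$, $X$ a convex subset of $U$, and $p$ a minimizer of $g$ on
 $X$ with $g(p)>\inf g(U)$. Let $L$ be a Lipschitz constant of $g$ near $p$
 and define $s$ by~\eqref{eq:slope}. If $\kappa>\pi^2\log(L/s)$, then
 \begin{align*}
  g(x)-g(p)>\exp\Bigl(-\frac{\kappa}{d(x,p)^2}\Bigr)
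 \end{align*}
 for all $x\in X\setminus\{p\}$ sufficiently close to $p$. In particular,
 $p$ is the only minimizer of $g$ on $X$.
\end{theorem}

\begin{proof}
 Let $V\subset U$ be an open ball with center $p$ and radius $\rho<\pi/2$ on
 which $g$ is $L$-Lipschitz. By convexity, the supremum in~\eqref{eq:slope}
 does not change if $U$ is replaced by $V$. Thus $0<s\leq L$ and $\kappa>0$.
 Fix $q\in V$ with $g(q)<g(p)$, and fix $T\in(0,\rho/2)$.

 Let $x\in X\cap V$ be different from $p$, and put
 \begin{align*}
  \ell=d(x,p),\qquad\delta=g(x)-g(p),\qquad
  s_x=\frac{g(p)-g(q)}{d(p,q)+\ell}.
 \end{align*}
 We claim that
 \begin{align}\label{eq:three}
  s_x\leq\frac{2\delta}{\ell}+\frac{\delta}{t}
  +\frac{LT}{\sin T}\Bigl(\frac{\pi t}{2\sin T}\Bigr)^{\ell^2/(\pi^2-\ell^2)}
  \qquad(0<t\leq T).
 \end{align}
 To prove this, we may assume that $s_x>2\delta/\ell$. Let $m$ be the
 midpoint of $[p,x]$ and $e$ a unit vector tangent to $[p,x]$ at $m$. Since
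 $g(p)\leq g\leq g(x)$ on this segment, we have
 $g'(m;\pm e)\leq2\delta/\ell$. If $\xi$ is the unit tangent vector at $m$
 pointing to $q$, then $g'(m;\xi)\leq-s_x$, and so $g'(m;-\xi)\geq s_x$.
 Decompose $-\xi=\alpha e+\zeta$ with $\zeta\perp e$. Then
 $\abs{\alpha}\leq1$ and $\norm{\zeta}\leq1$, and sublinearity gives
 $g'(m;\zeta)\geq s_x-2\delta/\ell>0$. Hence $v=\nu(\zeta)$ satisfies
 $g'(m;v)\geq s_x-2\delta/\ell$, so that
 \begin{align}\label{eq:below}
  g(\exp_mtv)-g(x)\geq-\delta+t\Bigl(s_x-\frac{2\delta}{\ell}\Bigr).
 \end{align}
 The isometry $w\mapsto w_1m+w_2e+w_3v$ sends $\Theta(\ell/2,T)$ onto the
 triangle with base $[p,x]$ and apex $\exp_mTv$, which lies in $V$. Apply
 Lemma~\ref{lem:key} to $g-g(x)$ on this triangle with $M=LT$. Combining the
 result with~\eqref{eq:below} and dividing by $t$, we get~\eqref{eq:three}.

 Suppose that the asserted inequality fails along a sequence of points of
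 $X\setminus\{p\}$ tending to $p$. Along this sequence, $\ell\to0$ and
 $\delta\leq e^{-\kappa/\ell^2}$. Take $t=e^{-\kappa/\ell^2}/\ell$
 in~\eqref{eq:three}. The first two terms on the right tend to $0$, and in
 the limit we obtain
 \begin{align*}
  \frac{g(p)-g(q)}{d(p,q)}\leq\frac{LT}{\sin T}\,e^{-\kappa/\pi^2}.
 \end{align*}
 Letting $T\downarrow0$ and taking the supremum over $q$, we find that
 $s\leq Le^{-\kappa/\pi^2}$, contrary to the choice of $\kappa$. This proves
 the inequality. Uniqueness follows because the set of minimizers is convex.
\end{proof}

\section{The proximal point algorithm in Hilbert spheres}\label{sec:PPA}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
 Suppose that $r>0$. By Theorem~\ref{thm:KK} and Lemma~\ref{lem:weak}, we
 have $f(x_n)\to f(p)$ and $x_n\wto(\cos r)p$. Since $X$ is admissible and
 $p$ minimizes $f$, Theorem~\ref{thm:kadec} gives the stated inequality. As
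 $a(r)>1$, the derivative of $f$ at $p$ toward each $z$ with $f(z)<\infty$ is
 then zero. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:active}]
 To prove~(i), suppose that $r>0$. Lemmas~\ref{lem:wlsc} and~\ref{lem:weak}
 give $h(p)\leq\liminf_nh(x_n)$. Since $f(x_n)\to f(p)$, it follows that
 $\limsup_ng(x_n)\leq g(p)$. Choose $\rho\in(0,r)$ such that the closed ball
 $Y$ with center $p$ and radius $\rho$ lies in $U$. The points
 \begin{align*}
  y_n=(\cos\rho)p+(\sin\rho)\,\frac{x_n-\ip{x_n}{p}p}{\sin d(x_n,p)}
 \end{align*}
 belong to $Y\cap[p,x_n]$. Thus $g(y_n)\leq\max\{g(p),g(x_n)\}$, and
 $y_n\wto(\cos\rho)p$. So Theorem~\ref{thm:kadec} applies to $g$ on $Y$, with
 $\rho$ in place of $r$.

 Since $g(p)>\inf g(U)$, convexity provides $q\in Y$ with $g(q)<g(p)$. Let
 $z\in Y$ be such that $p$ is the midpoint of $[q,z]$. Then
 \begin{align*}
  \theta\bigl(g(p)-g(q)\bigr)
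  \leq g\bigl(\theta z\oplus(1-\theta)p\bigr)-g(p)=O(\theta^{a(\rho)})
 \end{align*}
 as $\theta\downarrow0$. This is impossible, and hence $r=0$.

 We turn to~(ii). Uniqueness is part of Theorem~\ref{thm:error}. Let
 $\kappa>\pi^2\log(L/s)$ and put $\ell_n=d(x_{n+1},p)$. By~(i), $\ell_n\to0$.
 For large $n$ with $\ell_n>0$, Theorems~\ref{thm:KK} and~\ref{thm:error}
 give $e^{-\kappa/\ell_n^2}<C/\sigma_n$, that is,
 $\ell_n^2\log\sigma_n<\kappa+\ell_n^2\log C$. Therefore
 $\limsup_n\ell_n^2\log\sigma_n\leq\kappa$, and~(ii) follows.
\end{proof}

\section{Sharpness of Theorems~\ref{thm:flat} and~\ref{thm:active}}
\label{sec:ex}

The next lemma supplies convex functions with the required growth. We write
$t_+=\max\{t,0\}$.

\begin{lemma}\label{lem:block}
 Let $b>1$, $k=\sqrt{b/(b-1)}$, and let $U\subset S_H$ be an open ball with
 center $p$ and radius $R<\pi/(2k)$. For each $\xi\in H$, the function
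 \begin{align*}
  G_\xi(y)=\frac{\ip{y}{\xi}_+^{\,b}}{\cos^{b-1}\bigl(k\,d(y,p)\bigr)}
 \end{align*}
 is Lipschitz and convex on $U$, and $G_\xi(y)\geq\ip{y}{\xi}_+^{\,b}$.
\end{lemma}

\begin{proof}
 Only convexity needs proof. Along a unit speed geodesic in $U$, put
 $\rho=d(\cdot,p)$, $u=\cos k\rho$, and $\eta=\ip{\cdot}{\xi}$. If the
 geodesic passes through $p$, then $u''=-k^2u$. Otherwise
 $\rho''=(1-\rho'^2)\cot\rho$, and $\tan k\rho\geq k\tan\rho$ gives
 \begin{align*}
  u''=-k^2\rho'^2u-k(1-\rho'^2)\sin k\rho\cot\rho\leq-k^2u.
 \end{align*}
 Where $\eta>0$, put $\omega=\eta/u$, so that $G_\xi=u\omega^b$. Using
 $\eta''=-\eta$, we get
 \begin{align*}
  G_\xi''&=b\omega^{b-1}\eta''-(b-1)\omega^bu''+b(b-1)u\omega^{b-2}\omega'^2\\
  &\geq\bigl((b-1)k^2-b\bigr)G_\xi=0.
 \end{align*}
 Along the geodesic, $G_\xi$ is of class $C^1$ and vanishes where
 $\eta\leq0$. Hence it is convex.
\end{proof}

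In the first example we make the algorithm follow a prescribed polygon. The
curve of unit vectors with Gaussian inner products is borrowed from Bauschke
and Tung~\cite{BT1,BT2}, and the use of rapidly decreasing weights goes back
to Baillon~\cite{Baillon}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
 Put $k=\sqrt{b/(b-1)}$. Since $a(\pi/(2k))=b>a(r)$, we can choose
 $r<r_1<R<\pi/(2k)$. Let $H=\R^2\oplus L^2(\R)$, let $\{p,v\}$ be an
 orthonormal basis of $\R^2$, and let $U$ be the open ball in $S_H$ with
 center $p$ and radius $R$. Let $X$ consist of all $y\in S_H$ such that
 $d(y,p)\leq r_1$, $\ip{y}{v}\geq0$, and the $L^2$ component of $y$ is
 nonnegative. This set is closed and convex. It is admissible because inner
 products in it are at least $\cos^2r_1$.

 \emph{Step 1: a curve.} Let $w(t)\in L^2(\R)$ be the function
 $\tau\mapsto(4/\pi)^{1/4}e^{-2(\tau-t)^2}$. Then
 $\ip{w(t)}{w(\tilde t)}=e^{-(\tilde t-t)^2}$, and $w(t)\wto0$ as
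 $t\to\infty$. For $t\geq0$, put
 \begin{align*}
  \rho(t)=r+(r_1-r)e^{-t},\qquad
  \gamma(t)=(\cos\rho(t))p+(\sin\rho(t))w(t).
 \end{align*}
 This is a smooth curve in $X\cap v^\perp$ with bounded nonvanishing
 derivative, and $\gamma(t)\wto(\cos r)p$. For $\tilde t\geq t$, write
 $\rho=\rho(t)$, $\tilde\rho=\rho(\tilde t)\leq\rho$, and
 $E=e^{-(\tilde t-t)^2}$. We have
 \begin{align*}
  \ip{\gamma(\tilde t)}{\gamma'(t)}
  &=\abs{\rho'(t)}(\cos\tilde\rho\sin\rho-E\sin\tilde\rho\cos\rho)
  +2(\tilde t-t)E\sin\tilde\rho\sin\rho\\
  &\geq\abs{\rho'(t)}(1-E)\cos r_1\sin r+2(\tilde t-t)E\sin^2r.
 \end{align*}
 The last expression is at least $\min\{\tilde t-t,1\}$ times a positive
 continuous function of $t$. On the other hand,
 $\norm{\gamma(\tilde t)-\gamma(t)}$ is at most a constant times
 $\min\{\tilde t-t,1\}$, and $\gamma(t)\perp\gamma'(t)$. So there is a
 positive continuous function $\varepsilon$ such that
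 \begin{align}\label{eq:angle}
  \ip{\gamma(\tilde t)-\gamma(t)}{\nu(\gamma'(t))}
  \geq2\varepsilon(t)\norm{\gamma(\tilde t)-\gamma(t)}
  \qquad(\tilde t\geq t\geq0).
 \end{align}

 \emph{Step 2: a polygon.} Given $0=t_1<t_2<\cdots$ tending to $\infty$, put
 \begin{align*}
  y_n=\gamma(t_n),\qquad E_n=[y_n,y_{n+1}],\qquad s_n=d(y_n,y_{n+1}).
 \end{align*}
 Let $q_n$ be the point at distance $\pi/2-s_n$ from $y_n$ on the geodesic
 issuing from $y_n$ toward $y_{n+1}$. As the mesh tends to zero on a compact
 interval, $q_n-\nu(\gamma'(t_{n+1}))$ tends to zero uniformly there. We can
 thus choose $\{t_n\}$ so that, for all $n$,
 \begin{align*}
  s_n<\pi/4\quad\textrm{and}\quad
  \norm{q_n-\nu(\gamma'(t_{n+1}))}\leq\varepsilon(t_{n+1}).
 \end{align*}
 Put $D_n=d(\cdot,q_n)-d(y_{n+1},q_n)$. Then $D_n=d(\cdot,y_{n+1})$ on $E_n$.
 For $m\geq n+2$, inequality~\eqref{eq:angle} gives
 \begin{align*}
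  \ip{y_m-y_{n+1}}{q_n}&\geq\varepsilon(t_{n+1})\norm{y_m-y_{n+1}}\\
  &\geq\varepsilon(t_{n+1})\bigl(\cos\rho(t_{n+2})-\cos\rho(t_{n+1})\bigr)>0.
 \end{align*}
 So there is $\mu_n>0$ with $D_n(y_m)\leq-\mu_n$ for all $m\geq n+2$. It
 follows that the edges $E_m$ with $m\geq n$ lie in the convex ball
 $\{y:\ip{y}{q_n}\geq\sin s_n\}$, on which $D_n$ is convex. Since
 $s_{n+1}<1$, we obtain
 \begin{align}\label{eq:future}
  D_n\leq-\mu_nd(\cdot,y_{n+1})\ \textrm{ on }E_{n+1},\qquad
  D_n\leq-\mu_n\ \textrm{ on }E_m\ \ (m\geq n+2).
 \end{align}

 The function $D_n$ need not be convex on all of $U$, so we modify it. Put
 $\xi_n=(\sin s_n)p-q_n$, $K_n=6(\sin s_n\cos R)^{-b}$, and
 \begin{align*}
  F_n=\max\{D_n,\ K_nG_{\xi_n}-2\}.
 \end{align*}
 If $y\in U$ and $\ip{y}{q_n}\leq0$, then
 $K_nG_{\xi_n}(y)-2\geq4>D_n(y)$, and so $F_n=K_nG_{\xi_n}-2$ near $y$. Near
 every other point of $U$, both functions in the maximum are convex. Hence
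 $F_n$ is convex on $U$. It has a Lipschitz constant $L_n\geq1$. On $E_m$
 with $m\geq n$, we have $G_{\xi_n}=0$ and $D_n\geq-\pi/2$, so that
 $F_n=D_n$ there.

 \emph{Step 3: the function.} Let $\chi$ be the inverse of $\psi'$. It is
 continuous and increasing, and $\chi(t)/t\to1/2$ as $t\downarrow0$. Hence
 $\sum_j\chi(\alpha\lambda_j)=\infty$ for every $\alpha>0$. We choose
 inductively integers $1=j_1<j_2<\cdots$ and numbers $\alpha_n>0$ such that
 \begin{align}\label{eq:choice}
  \sum_{j=j_n}^{j_{n+1}-1}\chi(\alpha_n\lambda_j)=s_n
  \quad\textrm{and}\quad
  \pi L_{n+1}\alpha_{n+1}\leq\alpha_n\min\{s_n,\mu_n\}.
 \end{align}
 This is possible: at stage $n$, start with a value of $\alpha_n$ allowed by
 the preceding stage, take $j_{n+1}$ so large that the sum is at least $s_n$,
 and then decrease $\alpha_n$ until equality holds. Define
 \begin{align*}
  c_n=\sum_{i=n}^\infty\alpha_is_i,\qquad\phi_n=c_{n+1}+\alpha_nF_n.
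 \end{align*}
 By~\eqref{eq:choice}, $\alpha_{n+1}\leq L_{n+1}\alpha_{n+1}\leq\alpha_n/4$,
 and so $c_{n+1}\leq\pi\alpha_{n+1}\leq\alpha_n\mu_n$. On $E_n$, the function
 $\phi_n$ decreases with slope $\alpha_n$ from $c_n$ to $c_{n+1}$.

 We claim that $\phi_n(y)\leq\phi_m(y)$ whenever $y\in E_m$. For $m\neq n$,
 this follows from~\eqref{eq:future} and~\eqref{eq:choice} in four cases:
 \begin{align*}
  m\geq n+2:\quad&\phi_n(y)\leq c_{n+1}-\alpha_n\mu_n\leq0\leq\phi_m(y);\\
  m=n+1:\quad&\phi_n(y)\leq c_{n+1}-\alpha_n\mu_nd(y,y_{n+1})\\
  &\phantom{\phi_n(y)}\leq c_{n+1}-\alpha_{n+1}d(y,y_{n+1})=\phi_m(y);\\
  m=n-1:\quad&\phi_n(y)\leq c_n+\alpha_nL_nd(y,y_n)
  \leq c_n+\alpha_{n-1}d(y,y_n)=\phi_m(y);\\
  m\leq n-2:\quad&\phi_n(y)\leq c_n+\pi\alpha_nL_n\leq c_{n-1}\leq\phi_m(y).
 \end{align*}
 The functions $\phi_n$ are uniformly Lipschitz and tend to $0$ uniformly on
 $U$. Thus
 \begin{align*}
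  g=\sup_n\phi_n+G_v
 \end{align*}
 is a Lipschitz convex function on $U$ with $g\geq G_v\geq0$. Since $G_v$
 vanishes on $v^\perp$, we have $g=\phi_n$ on $E_n$. Let $f$ be the
 restriction of $g$ to $X$. As $f(y_n)=c_n\to0$ and $y_n\wto(\cos r)p$,
 Lemma~\ref{lem:wlsc} shows that $f(p)=0=\inf f(X)$.

 \emph{Step 4: the iterates.} Put $x_1=y_1$. For $j_n\leq j<j_{n+1}$, obtain
 $x_{j+1}$ by moving $x_j$ the distance $\delta_j=\chi(\alpha_n\lambda_j)$
 along $E_n$ toward $y_{n+1}$. By~\eqref{eq:choice}, $x_{j_n}=y_n$ for all
 $n$. For $y\in X$ and $\delta=d(y,x_j)$, we have
 $f(y)\geq c_{n+1}+\alpha_nD_n(y)\geq f(x_j)-\alpha_n\delta$. The function
 $\delta\mapsto\psi(\delta)/\lambda_j-\alpha_n\delta$ is minimized at
 $\delta_j$. Hence
 \begin{align*}
  f(y)+\frac{\psi(\delta)}{\lambda_j}
  \geq f(x_j)-\alpha_n\delta_j+\frac{\psi(\delta_j)}{\lambda_j}
  =f(x_{j+1})+\frac{\psi(d(x_{j+1},x_j))}{\lambda_j}.
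 \end{align*}
 Therefore $\{x_j\}$ is the sequence~\eqref{eq:ppa}. Its subsequence
 $\{y_n\}$ converges weakly to $(\cos r)p$. By Lemma~\ref{lem:weak}, its
 $\Delta$-limit is $p$ and $d(x_j,p)\to r$. Finally, for
 $z=(\cos r_1)p+(\sin r_1)v\in X$, the inequality $g\geq G_v$ gives
 \begin{align*}
  f\bigl(\theta z\oplus(1-\theta)p\bigr)-f(p)
  \geq\sin^b(\theta r_1)\geq\theta^b\sin^br_1.\tag*{\qedhere}
 \end{align*}
\end{proof}

In the second example we verify spherical convexity through functions on the
ambient space, in the spirit of Ferreira, Iusem, and N\'emeth~\cite{FIN}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
 Choose $n_1<n_2<\cdots$ such that $\sigma_{n_i}\geq e$ and
 $252\sum_i\varepsilon_{n_i}^2\leq1$. For $i,j\in\N$, put
 \begin{align*}
  \ell_i=\frac{\varepsilon_{n_i}}{\sqrt{\log\sigma_{n_i}}},\qquad
  J_i=\lceil\log_2\sigma_{n_i}\rceil+4,\qquad
  \tau_j=36\sum_{i:\,J_i\geq j}\ell_i^2.
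 \end{align*}
 Then $\ell_i<1/3$ and $J_i\leq7\log\sigma_{n_i}$, so that
 $\sum_j\tau_j=36\sum_iJ_i\ell_i^2\leq1$. For $j\geq0$, define
 \begin{align*}
  c_j=2^{2-j},\qquad\eta_j=1+\sum_{l>j}\tau_l\in[1,2],\qquad
  \beta_j=\frac14\sum_{l>j}\tau_lc_l,
 \end{align*}
 and consider the affine functions
 \begin{align*}
  \phi_j(w)=\eta_jw_3+c_j(1-w_1)-\beta_j\qquad(w\in\R^3).
 \end{align*}
 Let $U=\{w\in\S^2:w_1>1/2\}$ and $g=\sup_j\phi_j$ on $U$. This function is
 Lipschitz.

 To see that $g$ is convex, it suffices to prove the midpoint convexity of
 $g_J=\max_{j\leq J}\phi_j$ for each $J$. Given $w\in U$, let $j$ be the
 least index with $g_J(w)=\phi_j(w)$. We claim that $\eta_jw_3\leq c_jw_1$.
 For $j=0$, this holds because $c_0w_1>2$. If it failed for some $j\geq1$,
 then $w_3>c_j/4$, and hence
 \begin{align*}
  \phi_{j-1}(w)-\phi_j(w)
  =\tau_j\Bigl(w_3-\frac{c_j}{4}\Bigr)+(c_{j-1}-c_j)(1-w_1)\geq0,
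 \end{align*}
 contrary to the choice of $j$. Now suppose that $w$ is the midpoint of
 $w^+,w^-\in U$. Then $(w^++w^-)/2=\mu w$ with $0<\mu\leq1$. The linear part
 of $\phi_j$ is nonpositive at $w$ by the claim, and so
 \begin{align*}
  g_J(w)=\phi_j(w)\leq\phi_j(\mu w)\leq\frac{g_J(w^+)+g_J(w^-)}{2}.
 \end{align*}

 Put $p=P(0,0)$, $x_1=P(1,0)$, and $X=[p,x_1]\subset U$, and let $f$ be the
 restriction of $g$ to $X$. We have $g(p)=0$ and
 $g(w)\geq\lim_j\phi_j(w)=w_3$, so $p$ minimizes $f$. Moreover,
 $g(P(0,-t))\leq-\sin t+4(1-\cos t)<0$ for small $t>0$. Thus
 Theorem~\ref{thm:active}(ii) applies, and $x_n\to p$.

 The function $G(\varphi)=g(P(\varphi,0))$ is convex and nonnegative on
 $[0,1]$. Since $\beta_j\geq\tau_{j+1}c_j/8$, we have
 \begin{align*}
  \phi_j(P(\varphi,0))
  \leq\frac{c_j}{2}\Bigl(\varphi^2-\frac{\tau_{j+1}}{4}\Bigr).
 \end{align*}
 At $\varphi=3\ell_i$, the right hand side is nonpositive for $j<J_i$.
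 Therefore
 \begin{align*}
  G(3\ell_i)\leq2^{1-J_i}\cdot9\ell_i^2\leq\frac{2\ell_i^2}{\sigma_{n_i}}.
 \end{align*}
 By convexity, the right derivative $G'_+$ is at most $2\ell_i/\sigma_{n_i}$
 on $[0,2\ell_i]$.

 Write $x_n=P(\varphi_n,0)$. If $\varphi_{n+1}<\varphi_n$, then the
 minimality in~\eqref{eq:ppa} gives
 \begin{align*}
  2(\varphi_n-\varphi_{n+1})\leq\psi'(\varphi_n-\varphi_{n+1})
  \leq\lambda_nG'_+(\varphi_{n+1}).
 \end{align*}
 It follows that, for all $n$ and $i$,
 \begin{align*}
  \min\{\varphi_{n+1},2\ell_i\}
  \geq\min\{\varphi_n,2\ell_i\}-\frac{\lambda_n\ell_i}{\sigma_{n_i}}.
 \end{align*}
 Summing over $n=1,\dots,n_i$ and using $\varphi_1=1$, we obtain
 $d(x_{n_i+1},p)=\varphi_{n_i+1}\geq\ell_i$ for every $i$, as required.
\end{proof}

\section{Two corollaries of Theorems~\ref{thm:flat}--\ref{thm:sharp}}
\label{sec:cor}

Growth of any polynomial order along a single segment limits how far the
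iterates can stay from their $\Delta$-limit.

\begin{corollary}\label{cor:growth}
 In the setting of Theorem~\ref{thm:flat}, let $b\geq1$ and suppose that
 \begin{align*}
  \limsup_{\theta\downarrow0}
  \frac{f\bigl(\theta z\oplus(1-\theta)p\bigr)-f(p)}{\theta^b}>0
 \end{align*}
 for some $z\in X$ with $f(z)<\infty$. Then
 \begin{align*}
  \lim_{n\to\infty}d(x_n,p)\leq\frac{\pi}{2}\sqrt{1-\frac1b}.
 \end{align*}
 For each $b$ and each $\{\lambda_n\}$, this bound cannot be lowered.
\end{corollary}

\begin{proof}
 If $r>0$, then Theorem~\ref{thm:flat} gives $a(r)\leq b$, which is the
 stated inequality. Conversely, every positive $r$ below the bound satisfies
 $a(r)<b$, and so it occurs by Theorem~\ref{thm:sharp}(i).
\end{proof}

For a finite sum, strong convergence can fail only if all the summands are
minimized at the same point.

\begin{corollary}\label{cor:sum}
 In the setting of Theorem~\ref{thm:flat}, suppose that $f=g_1+\dots+g_m$ on
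 $X$, where $g_1,\dots,g_m$ are continuous convex real functions on an open
 convex set $U\supset X$. If no point of $X$ minimizes all of
 $g_1,\dots,g_m$ over $U$, then $\{x_n\}$ converges strongly.
\end{corollary}

\begin{proof}
 There is an index $i$ with $g_i(p)>\inf g_i(U)$. Apply
 Theorem~\ref{thm:active}(i) with $g=g_i$ and $h=\sum_{j\neq i}g_j$.
\end{proof}

\begin{remark}
 The proofs of Theorems~\ref{thm:flat} and~\ref{thm:active} use the
 scheme~\eqref{eq:ppa} only through the conclusions of
 Theorem~\ref{thm:KK}. They therefore apply to any other method for which
 those conclusions hold. We do not know whether $b=a(r)$ can be allowed in
 Theorem~\ref{thm:sharp}(i), or whether the constant $\pi^2\log(L/s)$ in
 Theorem~\ref{thm:active}(ii) is the best possible.
\end{remark}

\end{document}
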